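# A BARYCENTRIC AUGMENTED LAGRANGIAN FRAMEWORK FOR SAMPLE-OPTIMAL CONVEX OPTIMIZATION WITH STOCHASTIC CONSTRAINTS AND NO GRADIENT BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study convex programs in $n$ variables whose objective and constraints are expectations of nonsmooth integrands. The only statistical hypothesis is that the sampled *values* have variance at most $\nu^2$. No Lipschitz constant, gradient moment bound or tail condition is assumed. We prove that the minimax number of samples for accuracy $\epsilon\le\nu$ and confidence $1-\delta$ is $\Theta((n+\log(1/\delta))\nu^2/\epsilon^2)$. We also develop an augmented Lagrangian (AL) scheme that draws one sample per multiplier update and replaces the AL subproblem by the barycenter of a log-concave density. If the penalized objective has range $B$, the scheme needs $\mathcal O(n\nu^2\epsilon^{-2}\log(e+B/\nu))$ first-order oracle calls. Storing $\mathcal O(n\log(e+B/\epsilon))$ pilot samples removes the logarithmic factor.

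## 1 INTRODUCTION

Let $\mathcal X\subset\mathbb R^n$ be a convex body and let $\boldsymbol\xi$ be a random scenario. We wish to solve

$$\min_{x\in\mathcal X}\ \big\{f(x)\triangleq\mathbb E[\tilde f(x,\boldsymbol\xi)]\ \big|\ g_i(x)\triangleq\mathbb E[\tilde g_i(x,\boldsymbol\xi)]\le0,\ i=1,\dots,m\big\},\tag{P}$$

where the integrands are convex in $x$ and may be nonsmooth. Zhang and Shanbhag (2024) analyze the outer iterations of a smoothed AL scheme for (P). Their only explicit noise hypothesis bounds the variance of the sampled constraint values. They observe that solving their subproblems also calls for second-moment bounds on sampled gradients, and they leave the overall complexity open.

We ask what (P) costs when value variance is all that one controls. The distinction can be large. If $\tilde f(x,\xi)=\varphi(Tx-\xi)$ with $\varphi$ convex and $1$-Lipschitz, as in newsvendor and recourse models, then the value variance is at most $\mathbb E\|\boldsymbol\xi-\mathbb E\boldsymbol\xi\|^2$ for every $T$ and $\mathcal X$. The usual gradient-based bounds scale with $\|T\|^2\operatorname{diam}(\mathcal X)^2$. We show that value variance and dimension determine the minimax sample complexity, and that an AL scheme needs no gradient bound.

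### 1.1 Prior Research

(a) **AL and stochastic approximation schemes.** AL methods for convex programs rest on the theory of Rockafellar (1976). For expectation constraints, rates of $\mathcal O(1/\sqrt K)$ are proved in (Lan and Zhou 2020; Zhang et al. 2022; Boob et al. 2023). We borrow the sampled, linearized AL function from Zhang et al. (2022). These bounds are dimension-free, so they are preferable when gradients are small. However, their constants are polynomial in gradient bounds and diameters. The weaker noise models of Alacaoglu et al. (2025) also concern gradients.

(b) **Sample average approximation (SAA) and robust estimators.** For sub-Gaussian values and $\Gamma$-Lipschitz integrands, the classical sample bound is of order $\nu^2\epsilon^{-2}(n\log(\Gamma\operatorname{diam}(\mathcal X)/\epsilon)+\log(1/\delta))$ (Shapiro and Nemirovski 2005). Wang and Ahmed (2008) treat expectation constraints. Extensions to heavy tails assume moments of a continuity modulus (Oliveira and Thompson 2023), of gradients (Liu and Tong 2024), or of gradients and Hessians (Bartl and Mendelson 2022). Without such conditions SAA can fail at every sample size, even for bounded integrands in the plane (Feldman 2016). Bounded integrands can be handled by other methods (Feldman et al. 2015), at a cost polynomial in their range.

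(c) **Cutting planes and exponential weights.** Without noise, the center-of-gravity method needs $\mathcal O(n\log(B/\epsilon))$ calls (Nemirovski and Yudin 1983), and it can be run with sampled centroids (Bertsimas and Vempala 2004). The closest stochastic results concern unconstrained $\Gamma$-Lipschitz problems with a minimizer in a ball of radius $\varrho$. Marsden et al. (2025) use $\tilde{\mathcal O}(n+\sigma^2\varrho^2/\epsilon^2)$ calls when the gradient noise is sub-exponential at scale $\sigma/\sqrt n$ in every direction. Tyurin et al. (2026, Table 36) report a soft-cut result that needs only directional variances and loses the fifth power of a logarithm.

Our scheme also draws on online learning, where playing the mean of exponential weights against a quadratic surrogate is a known device (van Erven and Koolen 2016; van der Hoeven et al. 2018). The analysis uses the entropic barrier (Bubeck and Eldan 2019) and the growing weights of dual averaging (Nesterov 2009).

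**Gap:** We know of no sharp sample bound for (P), and no complexity guarantee for an AL scheme, under a bound on value variance alone.

### 1.2 Contributions and Organization

Table 1 lists our results. Section 2 introduces the barycentric AL scheme (**B-AL**) and Section 3 analyzes it. The key fact is that, at the barycenter of a log-concave density, an AL term acts as a cutting plane however steep it is. The harm it does near a solution is controlled by sampled values alone. Section 4 determines the minimax sample complexity, and Section 5 states what remains open.

Table 1: Scenarios needed for accuracy $\epsilon\le\nu$. The first two rows have confidence $0.9$.

| Access to scenarios | Bound | Result |
|---|---|---|
| One value and subgradient evaluation each | $\mathcal O\big(n\nu^2\epsilon^{-2}\log(e+B/\nu)\big)$ | Theorem 8 |
| The same, plus a stored pilot sample | $\mathcal O\big(n\nu^2\epsilon^{-2}+n\log(e+B/\epsilon)\big)$ | Theorem 9 |
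| All stored, with no range bound | $\Theta\big((n+\log(1/\delta))\nu^2\epsilon^{-2}\big)$ | Theorems 10, 11 |

## 2 A BARYCENTRIC STOCHASTIC AUGMENTED LAGRANGIAN FRAMEWORK

We write $u_+=\Pi_+(u)$ for the componentwise positive part, $u_-=(-u)_+$, and $d_-(u)=\|u_+\|$. The function $d_-$ is convex, positively homogeneous, $1$-Lipschitz and nondecreasing in each coordinate. Volume is denoted by $|\cdot|$. All constants hidden in $\mathcal O$, $\Omega$ and $\Theta$ are universal.

**Assumption 1** *(a) $\mathcal X$ is convex and compact with nonempty interior. (b) The integrands are jointly measurable, real-valued, and convex in $x\in\mathcal X$. (c) (P) has a solution $x^*$ with value $f^*$, and a multiplier $\lambda^*\ge0$ with $f+\lambda^{*\top}g\ge f^*$ on $\mathcal X$. A positive number $\Lambda\ge2\|\lambda^*\|$ is known. (d) For a known $\nu>0$ and every $x\in\mathcal X$,*
$$\operatorname{Var}\tilde f(x,\boldsymbol\xi)+\Lambda^2\textstyle\sum_{i=1}^m\operatorname{Var}\tilde g_i(x,\boldsymbol\xi)\le\nu^2 .$$

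A Slater point and a lower bound on $f^*$ supply $\Lambda$ (Zhang and Shanbhag 2024, Lemma 3(v)).

**Definition 1** Let $F\triangleq f+\Lambda\,d_-(g)$. A point $x\in\mathcal X$ is an *$\epsilon$-solution* if $F(x)\le f^*+\epsilon$.

By (c), $F-f^*\ge\frac\Lambda2d_-(g)\ge0$. Hence an $\epsilon$-solution satisfies $|f(x)-f^*|\le\epsilon$ and $d_-(g(x))\le2\epsilon/\Lambda$. From now on we replace $g$ by $\Lambda g$, so that $\Lambda=1$. In Section 3 we also use a known bound $B\ge\sup_{\mathcal X}F-f^*$.

For a level $r\in\mathbb R$, set $c_r=(f-r,g)$, $\tilde c_r=(\tilde f-r,\tilde g)$ and $D_r=d_-(c_r)$. Then

$$F-r\le\sqrt2\,D_r\ \text{ for all } r,\qquad D_r\le2(F-f^*)\ \text{ for } r\ge f^*.\tag{1}$$

The second bound holds because $D_r\le(f-f^*)_++d_-(g)=\max\{F-f^*,d_-(g)\}$.

**Definition 2** (Oracle) A *call* at $x\in\operatorname{int}\mathcal X$ draws a fresh scenario $\xi$ and returns the value and a measurably selected subgradient of each integrand at $x$. Thus it gives an affine map $\ell$ with
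$$\ell(x)=\tilde c_r(x,\xi),\qquad\ell\le\tilde c_r(\cdot,\xi)\ \text{ on }\mathcal X.$$
In contrast, the integrands of a *stored* scenario may be evaluated anywhere.

**Remark** Suppose that only $(\alpha,\beta)$-smoothings with parameter $\eta$ can be sampled, as in Zhang and Shanbhag (2024), and that Assumption 1 also holds for the smoothed problem with the same $\Lambda$. Its $\epsilon$-solutions are $(\epsilon+\eta\beta(1+\Lambda\sqrt m))$-solutions of (P). None of our bounds involves $\alpha/\eta$.

Let $\mathrm{KL}(p\|p')$ denote relative entropy, and write $\mathrm{KL}(p)$ when $p'$ is uniform on $\mathcal X$. In a run of $K$ iterations, an *inexact barycenter* of a density $p$ is the mean of any log-concave density $p'$ on $\mathcal X$ with $\mathrm{KL}(p'\|p)\le K^{-2}$. Such a point lies in $\operatorname{int}\mathcal X$. The densities $p_k$ below are log-concave, so their exact means qualify. Throughout, $a\triangleq1/25$.

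> **Barycentric augmented Lagrangian scheme (B-AL).** Fix a level $r$, penalties $\{\rho_k\}$, and weights $0=t_0<t_1\le\dots\le t_K=1$. Put $w_k=t_k-t_{k-1}$, $\lambda_1=0\in\mathbb R^{m+1}$ and $\mathcal S=\emptyset$. For $k=1,\dots,K$:
>
> [1] Let $x_k$ be an inexact barycenter of $p_k\propto\exp\big(-t_k^{-1}\sum_{j<k}t_jh_j^2\big)$ on $\mathcal X$.
>
> [2] Make one call at $x_k$, obtain $\ell_k$, and set $h_k(y)=d_-(\lambda_k+\rho_k\ell_k(y))$.
>
> [3] If $h_k(x_k)\le a$, set $\lambda_{k+1}=\Pi_+(\lambda_k+\rho_k\ell_k(x_k))$. Otherwise set $\lambda_{k+1}=0$ and add $k$ to $\mathcal S$.
>
> Return $\hat x=\sum_{k\notin\mathcal S}w_kx_k\big/\sum_{k\notin\mathcal S}w_k$, or $x_1$ if the denominator vanishes.

Here $(h_k^2-\|\lambda_k\|^2)/(2\rho_k)$ is the AL function of the system $\ell_k\le0$. Step [3] is the classical multiplier update with a reset. We will show that each reset makes the progress of a cutting plane, so that resets are rare.

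## 3 RATE ANALYSIS OF THE BARYCENTRIC AUGMENTED LAGRANGIAN SCHEME

### 3.1 Preliminary Results

We call a real random variable log-concave if it is constant or has a log-concave density. Affine functions of a log-concave random vector are log-concave, and conditioning on an interval preserves the property.

**Lemma 2** *Let $u$ be log-concave. Then (i) $\mathbb P[u\ge\mathbb Eu]\ge1/e$; (ii) if $u\ge0$, then $\mathbb Eu^j\le j!\,(\mathbb Eu)^j$ for $j=2,3$; (iii) $\mathbb Eu^2\le12(\mathbb E|u|)^2$.*

*Proof.* Part (i) is Grünbaum's inequality for log-concave laws (Lovász and Vempala 2007), and (ii) is from Karlin et al. (1961). For (iii), let $u$ be nonconstant and put $v=u-\mathbb Eu$. Then $\mathbb Ev_+=\mathbb Ev_-\le\mathbb E|u|$. Applying (ii) conditionally on the sign of $v$, and then (i), gives
$$\mathbb Ev_\pm^2\le2(\mathbb Ev_\pm)^2/\mathbb P[\pm v>0]\le2e(\mathbb E|u|)^2.$$
Hence $\mathbb Eu^2\le(4e+1)(\mathbb E|u|)^2$. □

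The next lemma takes the place of a gradient bound, since it puts no restriction on the slope of $h$.

**Lemma 3 (Soft cut)** *Let $p$ be a log-concave density with mean $x$, and let $h:\mathbb R^n\to[0,\infty)$ be convex. Then*
$$\mathbb E_p\,e^{-h^2}\le\exp\big(-\min\{h(x),a\}^2\big).$$

*Proof.* Let $Y\sim p$, $\zeta\in\partial h(x)$, $v=\zeta^\top(Y-x)$ and $s=\min\{h(x),a\}$. Then $h(Y)\ge(s+v)_+$, and $v$ is log-concave with mean zero. With $H(t)=\exp(-t_+^2)$, it suffices to prove $\mathbb EH(s+v)\le H(s)$. We may assume $\zeta\ne0$. Put $\mu=\mathbb E[v\mid v>0]$.

Suppose $\mu\le1/8$. The function $H$ is concave on $(-\infty,a]$. On $[0,\infty)$ it satisfies $H''(s)\le-3/2$ and $H'''(t)=(12t-8t^3)e^{-t^2}\le6$. Therefore
$$H(s+v)\le H(s)+H'(s)v-\tfrac34v_+^2+v_+^3 .$$
By Lemma 2(ii), $\mathbb E[v^3\mid v>0]\le6\mu^3\le\frac34\mu^2\le\frac34\mathbb E[v^2\mid v>0]$. Taking expectations proves the claim.

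Suppose $\mu>1/8$. Applying Lemma 2(i) to $v$, and to $v$ conditioned on $v>0$, gives $\mathbb P[v\ge\mu]\ge e^{-2}$. Hence
$$\mathbb EH(s+v)\le1-e^{-2}(1-e^{-1/64})<0.998<1-a^2\le H(s).\qquad\square$$

A sampled linearization is bounded above by sampled values, but it has no comparable lower bound. The next lemma shows that the upper bound is enough.

**Lemma 4** *Let $u$ be log-concave, $\lambda\ge0$ and $b\ge\mathbb Eu$. Then*
$$\mathbb E(\lambda+u)_+^2\le\lambda^2+2\lambda b+100\,(b^2+\mathbb Eu_+^2).$$

*Proof.* Put $\omega=(\mathbb Eu_+^2)^{1/2}$, and let $u_\theta=u_+-\theta u_-\ge u$ for $\theta\in[0,1]$. If $b\ge\mathbb Eu_+$, take $\theta=0$. Otherwise choose $\theta$ with $\mathbb Eu_\theta=b$. In both cases $\mathbb Eu_\theta\le b$ and $\theta\,\mathbb E|u|\le2\omega+|b|$. Lemma 2(iii) gives
$$\mathbb Eu_\theta^2\le\omega^2+12(2\omega+|b|)^2\le100(\omega^2+b^2).$$
The result follows from $(\lambda+u)_+^2\le(\lambda+u_\theta)^2$. □

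For $x\in\operatorname{int}\mathcal X$, the entropic barrier is $R(x)\triangleq\min\{\mathrm{KL}(p)\mid p\text{ has mean }x\}$. The minimum is attained by a log-concave density. Indeed, minimizing the coercive function $\theta\mapsto\int_{\mathcal X}e^{\theta^\top(y-x)}dy$ yields a density $p^x\propto e^{\theta^\top y}$ with mean $x$. Every $p$ with mean $x$ then satisfies $\mathrm{KL}(p)=\mathrm{KL}(p\|p^x)+\mathrm{KL}(p^x)$.

The function $R$ is convex and nonnegative, and it vanishes at the centroid of $\mathcal X$. Contracting a density by a factor $s\in(0,1]$ toward a point $x'\in\mathcal X$ adds $n\log(1/s)$ to its $\mathrm{KL}$. Hence

$$R(x'+s(x-x'))\le R(x)+n\log(1/s).\tag{2}$$

**Lemma 5** *Let $h_1,\dots,h_K:\mathbb R^n\to[0,\infty)$ be convex and let $\{x_k\}$ obey step [1]. Then, for every density $q$ on $\mathcal X$,*
$$\sum_kt_k\min\{h_k(x_k),a\}^2+\sum_kw_kR(x_k)\le\sum_kt_k\,\mathbb E_qh_k^2+\mathrm{KL}(q)+2 .$$

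*Proof.* Let $\Phi_k=\sum_{j\le k}t_jh_j^2$ and $U_0=0$, and define
$$U_k=\min_p\{\mathbb E_p\Phi_k+t_k\mathrm{KL}(p)\},\qquad V_k=\min_p\{\mathbb E_p\Phi_{k-1}+t_k\mathrm{KL}(p)\}.$$
Let $p'_k$ be the density that defines $x_k$. The Gibbs variational identity gives
$$V_k=\mathbb E_{p_k'}\Phi_{k-1}+t_k\mathrm{KL}(p_k')-t_k\mathrm{KL}(p_k'\|p_k)\ge U_{k-1}+w_kR(x_k)-K^{-2}.$$
It also gives $U_k-V_k=-t_k\log\mathbb E_{p_k}e^{-h_k^2}$. With $s_k=\min\{h_k(x_k),a\}$, Pinsker's inequality and Lemma 3 yield
$$\mathbb E_{p_k}e^{-h_k^2}\le e^{-s_k^2}+\tfrac1{\sqrt2K}\le e^{-s_k^2}\big(1+\tfrac1K\big).$$
Thus $U_k-U_{k-1}\ge t_ks_k^2+w_kR(x_k)-2/K$. Sum over $k$ and use $U_K\le\mathbb E_q\Phi_K+\mathrm{KL}(q)$. □

### 3.2 Rate Analysis Under Constant $\rho_k$

We begin with a mini-batch variant that needs no level. Take $t_k=1$ for $k\ge1$ and keep step [1]. Average $M$ calls at $x_k$ to obtain affine maps $\ell_k^f$ and $\ell_k^g$ for the objective and the constraints. Set
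$$F_k=\ell_k^f+d_-(\ell_k^g),\qquad h_k(y)=\big(a+\tfrac a\epsilon(F_k(y)-F_k(x_k))\big)_+ .$$
This is the AL term of the constraint $F_k\le F_k(x_k)$, with multiplier $a$ and penalty $a/\epsilon$. The variant returns a uniformly chosen iterate.

**Proposition 6** *Let $\delta\in(0,1)$, $\theta=\delta/9$ and $s=\min\{1,\theta\epsilon/B\}$. If*
$$M\ge\frac{8\nu^2}{\theta^2\epsilon^2}\quad\text{and}\quad K\ge\frac{n\log(1/s)+2}{a^2\theta},$$
*then the output is an $\epsilon$-solution with probability at least $1-\delta$.*

*Proof.* Let $e_k(y)$ be the error of the $k$th batch average of $(\tilde f,\tilde g)$ at $y$. Let $I_k$ indicate that $x_k$ is an $\epsilon$-solution, and let $P$ be the success probability. Take $q$ uniform on $x^*+s(\mathcal X-x^*)$, where $F\le f^*+\theta\epsilon$.

We have $F_k(y)\le F(y)+\sqrt2\|e_k(y)\|$ and $F_k(x_k)\ge F(x_k)-\sqrt2\|e_k(x_k)\|$. Hence, on the support of $q$,
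$$h_k(y)/a\le I_k+\theta+\sqrt2\,(\|e_k(y)\|+\|e_k(x_k)\|)/\epsilon .$$
The last term has $L^2$ norm at most $\theta$. Since $h_k(x_k)=a$, Lemma 5 and Minkowski's inequality give $1\le(\sqrt P+2\theta)^2+\theta\le P+9\theta$. □

**Remark** When $m=0$, the function $h_k$ involves only the averaged subgradient. In the unconstrained model of Section 1.1(c), its error along $y-x_k$ has $L^2$ norm at most $2\sigma\varrho/\sqrt{nM}$. The same proof then gives $\mathcal O((n+\sigma^2\varrho^2/\epsilon^2)\log(e+\Gamma\varrho/\epsilon))$ calls under directional variances alone. This reduces the five logarithms reported by Tyurin et al. (2026) to one.

### 3.3 Rate Analysis Under Diminishing $\rho_k$

We now turn to (**B-AL**) itself. The term $\sum_kw_kR(x_k)$ in Lemma 5, which was discarded above, removes the accuracy from the logarithm.

**Proposition 7 (Rate on the level residual)** *Fix $r$ and write $c=c_r$ and $D=D_r$. Put $L=n\log(e+B/\nu)$ and $\tau=\nu\sqrt{L/K}$. Suppose that $D\le2B$ on $\mathcal X$ and that $D(x^\circ)\le\tau/2$ for some $x^\circ\in\mathcal X$. Run* (**B-AL**) *with*
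$$t_k=\frac{k(k+1)}{K(K+1)},\qquad\rho_k=\frac{2L}{\tau(k+1)} .$$
*There is a universal $C_0\ge1$ such that $\mathbb P[D(\hat x)\le C_0\tau]\ge0.99$ whenever $K\ge C_0L$. Assumption 1(c) is not needed.*

*Proof.* Note that $1\le n\le L$ and $\tau\le\nu$. With $\gamma=L/\tau$, direct computation gives

$$t_k\rho_k=\gamma w_k,\qquad\sum_kw_k=1,\qquad\gamma^2\nu^2\sum_kw_k^2\le2L,\qquad\nu^2\sum_kt_k\rho_k^2\le4L.\tag{3}$$

Define $W=\sum_{k\in\mathcal S}t_k$ and $\bar w=\sum_{k\in\mathcal S}w_k$. Since $\sum_kw_k^2/t_k\le4/K$, the Cauchy–Schwarz inequality yields

$$\bar w\le2\sqrt{W/K}.\tag{4}$$

Let $e_k(y)=\tilde c_r(y,\xi_k)-c(y)$. For any $y$ determined before the $k$th call, $e_k(y)$ has conditional mean zero and conditional second moment at most $\nu^2$. By construction $\lambda_k\ge0$ and $\|\lambda_k\|\le a$.

(i) *The residual is controlled by $W$.* Put $u=\sum_{k\notin\mathcal S}w_kc(x_k)$. For $k\notin\mathcal S$, step [3] gives $\rho_k(c(x_k)+e_k(x_k))\le\lambda_{k+1}-\lambda_k$ componentwise. For $k\in\mathcal S$ we have $\lambda_{k+1}=0$. Summation by parts gives
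$$\gamma u+\gamma\sum_{k\notin\mathcal S}w_ke_k(x_k)\le\sum_{k\notin\mathcal S}t_k(\lambda_{k+1}-\lambda_k)=\lambda_{K+1}-\sum_kw_k\lambda_k+\sum_{k\in\mathcal S}t_k\lambda_k .$$
The positive part of the right side has norm at most $a(1+W)$.

Because $\mathcal S$ depends on the noise, we write the noise sum as the full martingale sum minus the sum over $\mathcal S$. In the latter we use $\rho_k\|e_k\|\le\frac12+\frac12\rho_k^2\|e_k\|^2$. The result is

$$\gamma\,d_-(u)\le W+Z,\qquad Z\triangleq a+\gamma\Big\|\sum_kw_ke_k(x_k)\Big\|+\frac12\sum_kt_k\rho_k^2\|e_k(x_k)\|^2 .\tag{5}$$

By (3), $\mathbb EZ\le a+\sqrt{2L}+2L\le4L$.

(ii) *A comparison density.* For $x\in\operatorname{int}\mathcal X$ and $s=\tau/(\tau+2D(x))$, convexity gives $D(x^\circ+s(x-x^\circ))\le\tau$. Fix a deterministic $z$ that minimizes $R$ to within $1$ over $\{x\in\operatorname{int}\mathcal X\mid D(x)\le\tau\}$. By (2),

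$$R(z)\le R(x)+1+n\log(1+2D(x)/\tau)\quad\text{for all }x\in\operatorname{int}\mathcal X.\tag{6}$$

Take $x$ to be the centroid and use $1+4B/\tau\le(4\nu/\tau)(1+B/\nu)$. This gives

$$R(z)\le L\big(2+\log(4\nu/\tau)\big)\le4L\nu/\tau=4\sqrt{LK}.\tag{7}$$

Let $q$ be the contraction of $p^z$ toward $z$ by the factor $\nu/(\nu+B)$. Then $q$ is log-concave with mean $z$, and $\mathrm{KL}(q)\le R(z)+L$. On its support, $D\le\tau+2\nu\le3\nu$.

For $Y\sim q$, the mean of $\rho_k\ell_k(Y)$ is $\rho_k\ell_k(z)\le\rho_k(c(z)_++e_k(z))$. Also $d_-(\ell_k(Y))\le3\nu+\|e_k(Y)\|$. Applying Lemma 4 to each coordinate and summing, we obtain
$$\mathbb E_qh_k^2-\|\lambda_k\|^2\le2\rho_k\lambda_k^\top(c(z)_++e_k(z))+100\rho_k^2\Big(\|c(z)_++e_k(z)\|^2+\mathbb E_q(3\nu+\|e_k\|)^2\Big).$$
The right side has expectation at most $2a\rho_k\tau+1800\rho_k^2\nu^2$. By (3),

$$Q\triangleq\sum_kt_k\big(\mathbb E_qh_k^2-\|\lambda_k\|^2\big)\quad\text{satisfies}\quad\mathbb EQ\le7201L.\tag{8}$$

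(iii) *Resets are rare.* Step [3] implies
$$\min\{h_k(x_k),a\}^2=\|\lambda_{k+1}\|^2+a^2\mathbf 1_{\{k\in\mathcal S\}}.$$
Summation by parts gives $\sum_kt_k(\|\lambda_{k+1}\|^2-\|\lambda_k\|^2)\ge-a^2$. Lemma 5 therefore yields

$$a^2W\le Q+4L+R(z)-\sum_kw_kR(x_k).\tag{9}$$

Let $\tilde x=\sum_{k\notin\mathcal S}w_kx_k+\bar wz$. Since $R$ is convex and nonnegative, $\sum_kw_kR(x_k)\ge R(\tilde x)-\bar wR(z)$. Since $c(\tilde x)\le u+\bar wc(z)$, (5) gives $D(\tilde x)/\tau\le1+(W+Z)/L$. Applying (6) at $\tilde x$, together with (4) and (7), we get
$$R(z)-\sum_kw_kR(x_k)\le1+L\log\Big(3+\frac{2(W+Z)}L\Big)+8\sqrt{WL}.$$
Insert this in (9), take expectations, and use (8) and Jensen's inequality. The number $\omega=\mathbb EW/L$, which is finite because $W\le K$, satisfies
$$a^2\omega\le7206+\log(11+2\omega)+8\sqrt\omega .$$
Hence $\omega\le C_1$ for a universal constant $C_1$.

(iv) *Conclusion.* Let $C_2=100(C_1+4)$ and $C_0=16C_2$. By Markov's inequality, $W+Z\le C_2L$ with probability at least $0.99$. On this event, (4) gives $\bar w\le1/2$. Convexity gives $(1-\bar w)c(\hat x)\le u$, so (5) yields $D(\hat x)\le2C_2\tau$. □

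### 3.4 Overall Complexity

**Theorem 8 (Oracle complexity)** *Under Assumption 1, an $\epsilon$-solution can be found with probability at least $0.9$ using*
$$\mathcal O\Big(n\Big(1+\frac{\nu^2}{\epsilon^2}\Big)\log\Big(e+\frac B{\max\{\nu,\epsilon\}}\Big)\Big)$$
*oracle calls.*

*Proof.* Replacing $\nu$ by $\max\{\nu,\epsilon\}$, we may assume $\nu\ge\epsilon$. Let $L$ be as in Proposition 7. The plug-in estimate of $F(x)$ from $M$ fresh calls has mean squared error at most $2\nu^2/M$. Thus $\lceil200\nu^2/t^2\rceil$ calls estimate $F(x)$ to within $t$ with probability at least $0.99$.

(i) *Initial interval.* Apply Proposition 6 with accuracy $\nu$ and $\delta=0.01$, and estimate $F$ at its output to within $\nu$. This takes $\mathcal O(L)$ calls. With probability at least $0.98$, it yields an interval of length $3\nu$ that contains $f^*$.

(ii) *Trials.* A trial at level $r$ and scale $\Delta\le3\nu$ runs (**B-AL**) with $K=\lceil(20C_0)^2L\nu^2/\Delta^2\rceil$, so that $C_0\tau\le\Delta/20$. It then estimates $F(\hat x)$ to within $\Delta/20$, and it accepts if the estimate is at most $r+\Delta/8$.

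If $r\ge f^*$, then (1) and Proposition 7 with $x^\circ=x^*$ give $F(\hat x)\le r+\sqrt2\Delta/20$ with probability at least $0.99$. The trial then accepts with probability at least $0.98$. If $r\le f^*-\Delta/4$, it rejects with probability at least $0.99$, because $F\ge f^*$.

(iii) *Level search.* Let $\Delta_j=3\nu(3/4)^j$, and let $J$ be the first index with $\Delta_J\le\epsilon/2$. At stage $j=0,\dots,J-1$, run $2(J-j)+1$ independent trials at scale $\Delta_j$, at the midpoint of the current interval. Delete the top quarter of the interval if the majority accepts, and the bottom quarter otherwise.

A majority of $N$ trials, each wrong with probability at most $0.02$, is wrong with probability at most $0.08^{N/2}$. So $f^*$ is lost with probability at most $\sum_{i\ge1}0.08^{i+1/2}<0.03$.

Finally, run one trial at scale $\Delta_J$ at the upper endpoint, which lies in $[f^*,f^*+\epsilon/2]$. Its point $\hat x$ is an $\epsilon$-solution with probability at least $0.99$. The total failure probability is at most $0.06$. The number of calls is
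$$\mathcal O(L\nu^2/\epsilon^2)\sum_{i\ge0}(2i+1)(9/16)^i=\mathcal O(L\nu^2/\epsilon^2).\qquad\square$$

The logarithm in Theorem 8 becomes a constant if $\mathcal X$ is replaced by a set on which $F-f^*=\mathcal O(\nu)$. A small stored sample defines such a set.

**Theorem 9 (Sample complexity with a pilot)** *Under Assumption 1, an $\epsilon$-solution can be found with probability at least $0.9$ using $\mathcal O(n\log(e+B/\epsilon))$ stored scenarios and $\mathcal O(n\nu^2/\epsilon^2+n\log(e+B/\epsilon))$ oracle calls.*

*Proof.* Again assume $\nu\ge\epsilon$. Carry out part (i) of the preceding proof and condition on its success. Let $r\in[f^*,f^*+3\nu]$ be the upper endpoint of the interval.

Every trial in that proof has $\tau\ge\kappa\epsilon$ for a universal $\kappa\in(0,1)$, whatever the value of $B$. Put
$$B'=3000\nu,\qquad\theta=\frac{\kappa\epsilon}{4B'},\qquad s=\frac\nu{\nu+2B}.$$
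Store $N_0=\lceil2n\log(1/(\theta s))+13\rceil$ fresh scenarios, and define
$$\Psi(y)=\frac1{N_0}\sum_{j=1}^{N_0}d_-(\tilde c_r(y,\xi_j)),\qquad\mathcal Y=\{y\in\mathcal X\mid\Psi(y)\le500\nu\}.$$
The set $\mathcal Y$ is convex.

(i) *$\mathcal Y$ is large.* We have $\mathbb E\Psi(x^*)\le\nu$. On $x^*+s(\mathcal X-x^*)$ we have $D_r\le\nu$, and so $\mathbb E\Psi\le2\nu$. Apply Markov's inequality to $\Psi$, and then to the volume of the part of this set outside $\mathcal Y$. With probability at least $1-\frac1{500}-\frac1{125}=0.99$, both $x^*\in\mathcal Y$ and $|\mathcal Y|\ge s^n|\mathcal X|/2$.

(ii) *$\mathcal Y$ has few bad points.* Call $y$ bad if $D_r(y)>2002\nu$. At a bad point, each summand of $\Psi$ exceeds $2000\nu$ with probability at least $3/4$. At a point of $\mathcal Y$, at most a quarter of the summands do so. By Hoeffding's inequality, a fixed bad point lies in $\mathcal Y$ with probability at most $e^{-N_0/2}$. Hence, with probability at least $0.99$, the bad part of $\mathcal Y$ has volume at most
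$$100e^{-N_0/2}|\mathcal X|<\theta^ns^n|\mathcal X|/(2e).$$

(iii) *A slight contraction has no bad points.* Assume both events. Let $\bar y$ be the centroid of $\mathcal Y$, and put $\mathcal X'=\theta\bar y+(1-\theta)\operatorname{cl}\mathcal Y\subset\operatorname{int}\mathcal X$. Every $y\in\mathcal X'$ is the centroid of a translate of $\theta\operatorname{cl}\mathcal Y$ contained in $\operatorname{cl}\mathcal Y$. By the subgradient inequality and Lemma 2(i), $D_r\ge D_r(y)$ on a subset of this translate of volume at least $\theta^n|\mathcal Y|/e$. By (i) and (ii), $y$ cannot be bad.

It follows from (1) that $F-f^*\le B'$ on $\mathcal X'$. Moreover $x^\circ=\theta\bar y+(1-\theta)x^*$ belongs to $\mathcal X'$ and satisfies $F(x^\circ)-f^*\le\theta B'$. At every level $r'\ge f^*$ we therefore have $D_{r'}\le2B'$ on $\mathcal X'$ and $D_{r'}(x^\circ)\le\kappa\epsilon/2\le\tau/2$.

Thus Proposition 7 applies to $(\mathcal X',B')$, for which $L=\mathcal O(n)$. Run the level search of Theorem 8 there. The total failure probability is at most $0.08$. □

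## 4 MINIMAX SAMPLE COMPLEXITY

When all scenarios are stored, the range $B$ plays no role and the dependence on the confidence can be made optimal. The estimator below combines medians of means (Nemirovski and Yudin 1983) with the volume growth of convex sublevel sets. Related volume arguments appear in Kalai and Vempala (2006) and in the localized bounds of Audibert and Catoni (2010).

**Theorem 10** *Under Assumption 1, for $\delta\in(0,1)$, an $\epsilon$-solution can be found with probability at least $1-\delta$ from*
$$\mathcal O\big((n+\log(1/\delta))(1+\nu^2/\epsilon^2)\big)$$
*stored scenarios. No bound $B$ is needed, and only the expectations $f$ and $g_i$ need be convex.*

*Proof.* Choose units so that $\epsilon=7$. Let $b$ be the least odd integer with $2^b\ge32\cdot360^n/\delta^2$, and note that $b\ge2n+2$. Draw $b$ blocks of $M=\lceil128\nu^2\rceil$ scenarios. Let $\hat F(y)$ be the median of the $b$ plug-in estimates of $F(y)$. For all $y\in\mathcal X$ and $t>0$,

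$$\mathbb P\big[|\hat F(y)-F(y)|>t\big]\le2^b\Big(\frac{2\nu^2}{Mt^2}\Big)^{b/2}\le(4t)^{-b}.\tag{10}$$

Put $v(r)=|\{y\in\mathcal X\mid\hat F(y)\le r\}|$. Call an integer $r$ *admissible* if
$$v(r+k)\le(36k)^n\,v(r)\quad\text{for all integers }k\ge1 .$$
The estimator returns a uniform point of $\{\hat F\le\hat r\}$, where $\hat r$ is the least admissible integer. If there is no such integer, it returns any point of $\mathcal X$.

The estimator is unaffected by adding an integer to $\tilde f$, so we may assume $f^*\in[0,1)$. Let $G=F-f^*$ and $A_t=\{G\le t\}$. Contraction toward $x^*$ shows that $|A_t|\le t^n|A_1|$ for $t\ge1$. Since $G$ is finite on $\mathcal X$, this also shows that $|A_1|>0$.

(i) *The exceptional sets are small.* For integers $j\ge1$, let $E_j=\{|\hat F-F|>(j+G)/2\}$. Use (10) and split $\mathcal X$ according to $j+G\in[2^ij,2^{i+1}j)$:
$$\mathbb E|E_j|\le2^{-b}\int_{\mathcal X}(j+G)^{-b}\le2^{-b}\sum_{i\ge0}(2^ij)^{-b}(2^{i+1}j)^n|A_1|\le2^{n+1-b}j^{n-b}|A_1|.$$
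Hence $\mathbb E\sum_jj^n|E_j|\le2^{n+2-b}|A_1|$. By Markov's inequality, with probability at least $1-\delta/2$,

$$|E_j|\le\tfrac\delta4(180j)^{-n}|A_1|\quad\text{for all }j\ge1.\tag{11}$$

We assume (11) from now on.

(ii) *The level $3$ is admissible.* Outside $E_1$ we have
$$(G-1)/2\le\hat F\le3(G+1)/2.$$
Thus $\{\hat F\le3\}\supset A_1\setminus E_1$, and so $v(3)\ge|A_1|/2$. Also $\{\hat F\le3+k\}\subset A_{7+2k}\cup E_1$. Therefore $v(3+k)\le2(9k)^n|A_1|\le(36k)^nv(3)$.

(iii) *No negative level is admissible.* If $r\le3$ is admissible, then taking $k=4-r$ gives

$$v(r)\ge\tfrac12(36(4-r))^{-n}|A_1|.\tag{12}$$

For $r=-j\le-1$, the right side is at least $\frac12(180j)^{-n}|A_1|$. But $\{\hat F\le-j\}\subset E_j$, which contradicts (11).

Consequently $\hat r\in\{0,1,2,3\}$, and (12) gives $v(\hat r)\ge\frac12\,144^{-n}|A_1|$. By (11), the output lies in $E_1$ with probability at most $\delta/2$. Otherwise it satisfies $G\le2\hat r+1\le7=\epsilon$. □

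**Remark** With many constraints, the sum of their variances can be replaced by the largest one. Take $F=f+\Lambda\max_i(g_i)_+$ with $\Lambda\ge2\|\lambda^*\|_1$, and take medians componentwise. If $\nu_0$ and $\nu_i$ bound the standard deviations of $\tilde f$ and $\tilde g_i$, then (10) holds with $\nu=\nu_0+\Lambda\max_i\nu_i$ and an extra factor $m+1$. The proof goes through with $\log((m+1)/\delta)$ in place of $\log(1/\delta)$.

The matching lower bounds use standard Gaussian instances.

**Theorem 11 (Lower bounds)** *Let $\delta\le0.1$.*

*(i) A method that finds an $\epsilon$-solution with probability $1-\delta$ on every instance of Assumption 1 needs $\Omega((n+\log(1/\delta))\nu^2/\epsilon^2)$ scenarios, even if it stores them.*

*(ii) If $B/\epsilon$ exceeds a universal constant, a method that does so on all instances with range at most $B$, using only oracle calls, needs $\Omega(n\nu^2/\epsilon^2+n\log(B/\epsilon))$ calls.*

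*Proof.* (i) Let $\mathcal X$ be the unit ball, with no constraints. Let $\tilde f(x,\xi)=\xi^\top x$, where $\boldsymbol\xi\sim\mathcal N(\mu,\nu^2I)$ and $\|\mu\|=4\epsilon$. The range is $8\epsilon$. The correlation $-\mu^\top x/\|\mu\|$ is at least $3/4$ at an $\epsilon$-solution and at least $-1$ everywhere. Hence the output of the method has expected correlation at least $1/2$.

Draw $\mu=4\epsilon\chi/\sqrt n$ with $\chi$ uniform on $\{\pm1\}^n$. Given $N$ scenarios, the posterior mean of $\chi_i$ is $\tanh(sY_i)$, where $s=4\epsilon\sqrt{N/n}/\nu$ and $Y_i\sim\mathcal N(s\chi_i,1)$. By Cauchy–Schwarz, the expected correlation is at most
$$\big(\mathbb E\tanh^2(sY_1)\big)^{1/2}\le s\sqrt{1+s^2}.$$
Thus $s^2\ge1/5$, that is, $N\ge n\nu^2/(80\epsilon^2)$.

Next take $\mu=\pm(4\epsilon,0,\dots,0)$. The two sets of $\epsilon$-solutions are disjoint, and the two sample laws have relative entropy $32N\epsilon^2/\nu^2$. The Bretagnolle–Huber inequality (Tsybakov 2009) gives $2\delta\ge\frac12\exp(-32N\epsilon^2/\nu^2)$. Hence $N\ge\nu^2\log(1/(4\delta))/(32\epsilon^2)$.

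(ii) The first term follows from (i). The second holds without noise. Minimizing a convex function that is $1$-Lipschitz in $\|\cdot\|_\infty$ over $[-1,1]^n$ to a small accuracy $\epsilon'$ takes $\Omega(n\log(1/\epsilon'))$ calls to a local oracle, even for randomized methods with bounded error probability (Nemirovski and Yudin 1983; Braun et al. 2017). Rescale these functions by $B/2$. □

## 5 CONCLUDING REMARKS

For $\epsilon\le\nu$ and $\delta\le0.1$, the minimax sample complexity of (P) under a bound on value variance is $\Theta((n+\log(1/\delta))\nu^2/\epsilon^2)$. At constant confidence, (**B-AL**) with a pilot sample attains it as soon as $\nu^2/\epsilon^2\ge\log(e+B/\epsilon)$.

When no scenario may be stored, Theorem 8 is optimal if $\nu=\mathcal O(\epsilon)$ or $B=\mathcal O(\nu)$. In between, it may exceed the lower bound by a factor of order $\min\{\nu^2/\epsilon^2,\log(e+B/\nu)\}$. We do not know whether this factor can be removed.

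Our bounds count scenarios and oracle calls. We have not optimized their large constants or analyzed arithmetic cost. Step [1] asks for the mean of an explicit log-concave density, which can be approximated by random walks (Lovász and Vempala 2007) without new scenarios. We make no claim that the estimator of Theorem 10 can be computed efficiently. Adapting to unknown $\nu$ and $\Lambda$ is also left open.

## REFERENCES

Alacaoglu, A., Y. Malitsky, and S. J. Wright. 2025. "Towards weaker variance assumptions for stochastic optimization". *arXiv:2504.09951*.

Audibert, J.-Y. and O. Catoni. 2010. "Linear regression through PAC-Bayesian truncation". *arXiv:1010.0072*.

Bartl, D. and S. Mendelson. 2022. "On Monte-Carlo methods in convex stochastic optimization". *Annals of Applied Probability* 32(4):3146–3198.

Bertsimas, D. and S. Vempala. 2004. "Solving convex programs by random walks". *Journal of the ACM* 51(4):540–556.

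Boob, D., Q. Deng, and G. Lan. 2023. "Stochastic first-order methods for convex and nonconvex functional constrained optimization". *Mathematical Programming* 197:215–279.

Braun, G., C. Guzmán, and S. Pokutta. 2017. "Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory". *IEEE Transactions on Information Theory* 63(7):4709–4724.

Bubeck, S. and R. Eldan. 2019. "The entropic barrier: Exponential families, log-concave geometry, and self-concordance". *Mathematics of Operations Research* 44(1):264–276.

Feldman, V. 2016. "Generalization of ERM in stochastic convex optimization: The dimension strikes back". *arXiv:1608.04414*.

Feldman, V., C. Guzmán, and S. Vempala. 2015. "Statistical query algorithms for mean vector estimation and stochastic convex optimization". *arXiv:1512.09170*.

Kalai, A. T. and S. Vempala. 2006. "Simulated annealing for convex optimization". *Mathematics of Operations Research* 31(2):253–266.

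Karlin, S., F. Proschan, and R. E. Barlow. 1961. "Moment inequalities of Pólya frequency functions". *Pacific Journal of Mathematics* 11(3):1023–1033.

Lan, G. and Z. Zhou. 2020. "Algorithms for stochastic optimization with function or expectation constraints". *Computational Optimization and Applications* 76(2):461–498.

Liu, H. and J. Tong. 2024. "Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming". *arXiv:2401.00664*.

Lovász, L. and S. Vempala. 2007. "The geometry of logconcave functions and sampling algorithms". *Random Structures & Algorithms* 30(3):307–358.

Marsden, A., L. O'Carroll, A. Sidford, and C. Zhang. 2025. "Isotropic noise in stochastic and quantum convex optimization". *arXiv:2510.20745*.

Nemirovski, A. S. and D. B. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nesterov, Y. 2009. "Primal-dual subgradient methods for convex problems". *Mathematical Programming* 120(1):221–259.

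Oliveira, R. I. and P. Thompson. 2023. "Sample average approximation with heavier tails I: Non-asymptotic bounds with weak assumptions and stochastic constraints". *Mathematical Programming* 199:1–48.

Rockafellar, R. T. 1976. "Augmented Lagrangians and applications of the proximal point algorithm in convex programming". *Mathematics of Operations Research* 1(2):97–116.

Shapiro, A. and A. Nemirovski. 2005. "On complexity of stochastic programming problems". In *Continuous Optimization*, 111–146. Springer.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

Tyurin, A., Q. Pham, V. Khrulkov, and I. Oseledets. 2026. "LongTails: Automated research in optimization". *arXiv:2611.13872*.

van der Hoeven, D., T. van Erven, and W. Kotłowski. 2018. "The many faces of exponential weights in online learning". In *Proceedings of the 31st Conference on Learning Theory*.

van Erven, T. and W. M. Koolen. 2016. "MetaGrad: Multiple learning rates in online learning". In *Advances in Neural Information Processing Systems 29*.

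Wang, W. and S. Ahmed. 2008. "Sample average approximation of expected value constrained stochastic programs". *Operations Research Letters* 36(5):515–519.

Zhang, L., Y. Zhang, J. Wu, and X. Xiao. 2022. "Solving stochastic optimization with expectation constraints efficiently by a stochastic augmented Lagrangian-type algorithm". *INFORMS Journal on Computing* 34(6):2989–3006.

Zhang, P. and U. V. Shanbhag. 2024. "A smoothed augmented Lagrangian framework for convex optimization with nonsmooth stochastic constraints". In *Proceedings of the 2024 Winter Simulation Conference*.
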